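# Contextual Bandits with Side-Observations and Non-Stationary Arm Sets: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recommendation on a social network in the model of Singh, Liu, Liu and Shroff (2020), where showing an article to a user also reveals how her neighbors would respond. For a fixed set of articles they match the instance-dependent lower bound on regret, and they propose extending this to non-stationary sets. We determine how far such an extension can go. We work with orthonormal contexts, for which an isolated user loses nothing when the set changes.

The lower bound can be matched on all instances if the graph is a disjoint union of cliques. On every other graph it cannot be matched within any finite factor. If an algorithm is allowed $r$ times the lower bound plus $b$ times a single user's regret, the best $b$ over graphs with $N$ users is $\Theta(\min\{N,N^2/r^2\})$.

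When the users agree on the best article, a finite factor is possible. On every graph of bounded chromatic number the best factor is $\Theta(S^{2/3})$, where $S$ is the largest factor that side-observations save such users when the set is fixed. Its worst-case value is $\Theta(N^{2/3})$ for $N$ users, and $\Theta(D^{4/3})$ for maximum degree $D$. The lower bounds use three articles and one replacement, which may be announced in advance.

## 1 Introduction

Bandit algorithms are widely used to recommend news articles and advertisements. On a social network they have an extra source of data, because the friends of a user can be asked about the article she was shown. Singh et al. (2020) model this with a graph $\mathcal G$ whose nodes are users, each with her own unknown coefficient vector. They identify the best coefficient of $\log T$ in the regret as the value of an optimization problem, and give one algorithm that attains it on every instance. Their set of articles never changes, and they name non-stationary sets as the next case to treat.

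The optimal algorithm saves regret by testing an article on well-connected users who lose little from seeing it. What a user loses depends on the article's competitors. When a competitor is replaced, the well-connected user may become expensive to experiment on, just as her friends begin to need more information.

Informally, consider a star with $n$ leaves, and measure samples in units of $2\log T$. At first an article has gap $1$ at the center and a large gap at the leaves, so the optimal regret is about $1$. An algorithm that is within a factor $r$ of optimal can afford only $r$ samples.

Now a new competitor makes the gap large at the center and $1/\sqrt{2r}$ at the leaves. Each leaf needs $2r$ samples, and collecting the missing ones costs about $n\sqrt r$ in total. Collecting them earlier at the center would have cost $2r$. Hence $n\sqrt r\lesssim r^2$, that is, $r\gtrsim n^{2/3}$. We prove a version of this bound for every graph, and show that its exponent is correct.

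### 1.1 Related Work

*Asymptotically Optimal Algorithms*: Instance-dependent lower bounds go back to Lai and Robbins (1985) and Graves and Lai (1997). Lattimore and Szepesvári (2017) match them for linear bandits with a fixed arm set. Hao et al. (2020) do so for arm sets drawn i.i.d. from a finite family, and study the free exploration that optimal arms provide. In these models every opportunity to explore recurs. Kleinberg et al. (2010) allow arbitrary availability, without side-observations.

*Learning with Side-Observations*: Feedback graphs were introduced by Mannor and Shamir (2011). The stochastic case was developed by Caron et al. (2012), Buccapatnam et al. (2014) and Lykouris et al. (2020). Marinov et al. (2022) show that optimal *finite-time* regret is not uniquely defined for feedback graphs. Our obstruction concerns the asymptotic coefficient itself. Apart from Singh et al. (2020), the closest work is Soni et al. (2026), who give an LP-based regret upper bound when the available actions are drawn i.i.d. from a known distribution. We know of no earlier bound on the factor by which a network forces algorithms to miss the instance-optimal coefficient.

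*Online Covering*: Our problem reduces to an online fractional covering problem. With fixed costs, such problems have logarithmic competitive ratios (Alon et al., 2009; Buchbinder and Naor, 2009). Here costs change, and each user's requirement is the inverse square of her cost. This relation produces the exponent $2/3$. Buying in advance whatever is cheap relative to a possible later expense is a familiar idea in robust covering (Gupta et al., 2014).

### 1.2 Our Contributions

1. We identify the optimal regret coefficient $c$ of each non-stationary instance. One algorithm attains $c$ on all instances exactly when $\mathcal G$ is a disjoint union of cliques. Otherwise no finite multiple of $c$ is attainable.
2. We determine, up to absolute constants, the worst-case trade-off between a multiple of $c$ and an additive term (Corollary 1). If contexts may also change length, the additive term must be linear in $N$ whatever the multiple (Proposition 1).
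3. For users who agree on the best article, we prove the two-thirds law on every graph of bounded chromatic number. We also find the worst-case factor in terms of the number of users, the maximum degree and the independence number (Corollary 2).

## 2 Problem Setting

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $N$ users, maximum degree $D$ and independence number $\alpha$. The neighborhood $\mathcal N_i$ includes $i$. User $i$ has an unknown vector $\theta_i\in\mathbb R^d$. Except in Proposition 1, the context of article $a$ is the basis vector $e_a$, so its mean reward for user $i$ is $\theta_i(a)$.

Time consists of $m$ epochs of $T$ rounds each. In each round of epoch $k$, every user is shown an article from a common set $\mathcal U_k\subseteq\{1,\dots,d\}$. Showing $a$ to $j$ reveals $\theta_i(a)$ plus independent standard Gaussian noise, for every $i\in\mathcal N_j$.

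An *instance* consists of $\theta$ and the *schedule* $(\mathcal U_1,\dots,\mathcal U_m)$. It stays fixed as $T\to\infty$. Each user is assumed to have a unique best article in each epoch. The instance is *unanimous* if, in each epoch, this article is the same for all users.

**Notation**: For $a\in\mathcal U_k$ let
$$\Delta_k(i,a):=\max_{a'\in\mathcal U_k}\theta_i(a')-\theta_i(a).$$
Let $\Delta_{\min}(a)$ be the smallest positive gap of $a$ over all users and epochs, or $\infty$ if there is none. For a vector $x$ indexed by users, write $x(\mathcal N_i):=\sum_{j\in\mathcal N_i}x(j)$. We set $0\cdot\infty=0$.

**Learning Algorithm and Regret**: Algorithms know $\mathcal G$, $d$ and $T$. Our algorithms learn $\mathcal U_k$ only when epoch $k$ starts, while our lower bounds allow the whole schedule to be known. The regret $R(T)$ is the expected sum of the gaps of all recommendations in all epochs. Define
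$$\bar R:=\limsup_{T\to\infty}\frac{R(T)}{2\log T}.$$

**Definition 1** (Consistent Algorithm). An algorithm is consistent if $R(T)=o(T^\epsilon)$ for every instance and every $\epsilon>0$.

### 2.1 Preliminaries

A *plan* assigns a number $x_k(j,a)\in[0,\infty]$ to each epoch, user and article, with $x_k(j,a)=0$ for $a\notin\mathcal U_k$. Consider
$$
\begin{aligned}
OPT:\quad&\min_x\ \sum_{k}\sum_{j}\sum_{a\in\mathcal U_k}\Delta_k(j,a)\,x_k(j,a)\\
&\text{ s.t. }\sum_{l\le k}\sum_{j\in\mathcal N_i}x_l(j,a)\ge\Delta_k(i,a)^{-2}\quad\text{whenever }\Delta_k(i,a)>0 .
\end{aligned}
$$
The objective is the *cost* of the plan, and $c$ denotes the optimal value. For $m=1$, $2c$ is the constant of Singh et al. (2020). Theorems 1 and 4 show that $c$ is exactly the least $\bar R$ that a consistent algorithm can have on the instance.

We also define
$$s:=\sum_a 1/\Delta_{\min}(a).$$
In our units, this is the Lai–Robbins coefficient of one user who faces the smallest gap of every article.

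**Definition 2.** A pair $(r,b)$ is *achievable* on $\mathcal G$ if, for every $d$, some algorithm has $\bar R\le rc+bs$ on every instance. Let $\rho(\mathcal G)$ be the infimum of all $r$ such that, for every $d$, some consistent algorithm has $\bar R\le rc$ on every unanimous instance.

The problem $OPT$ separates over articles. For a fixed article $a$, we keep only the epochs in which it is available, and call $p_k(j):=\Delta_k(j,a)$ its *price* at user $j$. We say that $j$ *buys* $x_k(j)$ units in epoch $k$. The *information* of user $i$ is the total bought so far in $\mathcal N_i$.

**Definition 3** (Gain from Side-Observations). For $p\in(0,\infty)^{\mathcal V}$ let
$$v(p):=\min\{p\cdot x:\ x\ge0,\ x(\mathcal N_i)\ge p(i)^{-2}\ \ \forall i\}.$$
Define
$$S:=\sup_p\frac{\sum_{i\in\mathcal V}1/p(i)}{v(p)},\qquad P:=\sup_p\max_{I\text{ independent}}\frac{\sum_{i\in I}1/p(i)}{v(p)} .$$

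Without side-observations, user $i$ would pay $1/p(i)$. Thus $S$ is the largest factor that side-observations save on a stationary unanimous instance. The next lemma is proved in Appendix A.

**Lemma 1.**

(i) $v(p)\ge1/\min_ip(i)$, and $S\le\min\{N,(D+1)^2\}$.

(ii) If $\mathcal G$ is $\kappa$-colorable, then $P\ge S/\kappa$.

(iii) For all $p>0$ and $x\ge0$,
$$\sum_{i\in\mathcal V}\sqrt{x(\mathcal N_i)}\le2S\sqrt{v(p)\,(p\cdot x)}.$$
If the sum is restricted to an independent set, $S$ can be replaced by $P$.

## 3 Lower Bounds

Let $x^T_k(j,a)$ be the expected number of times $a$ is shown to $j$ in epoch $k$, divided by $2\log T$. The first result is the usual change of measure, applied at the end of each epoch.

**Theorem 1.** Under a consistent algorithm, every limit point of $x^T$, with coordinates in $[0,\infty]$, is feasible for $OPT$ and costs at most $\bar R$. In particular, $\bar R\ge c$.

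*Proof.* The cost of $x^T$ is $R(T)/(2\log T)$, which gives the bound on cost.

For feasibility, fix $k,i,a$ with $\Delta:=\Delta_k(i,a)>0$. Raise $\theta_i(a)$ by $\Delta+\epsilon$, where $\epsilon>0$ is chosen to create no ties. Let $\mathbb P,\mathbb P'$ be the laws of the first $k$ epochs before and after this change. By the chain rule for relative entropy,
$$KL(\mathbb P,\mathbb P')=(\Delta+\epsilon)^2\log T\sum_{l\le k}\sum_{j\in\mathcal N_i}x^T_l(j,a).$$

Let $E$ be the event that $i$ is shown $a$ in at least half of epoch $k$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-KL(\mathbb P,\mathbb P')}$. The two regrets therefore satisfy
$$R(T)+R'(T)\ge\tfrac T4\min\{\Delta,\epsilon\}\,e^{-KL(\mathbb P,\mathbb P')}.$$
Consistency gives $\liminf KL(\mathbb P,\mathbb P')/\log T\ge1$. Now let $\epsilon\to0$. ∎

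All our hard instances have
$$\mathcal U_1=\{1,2\},\qquad\mathcal U_2=\{1,3\},\qquad\theta_j(1)=0\ \ \forall j.$$
Fix nonzero values $\theta_j(2)$ and a number $B>0$. The first-epoch price of article 1 is then $p_1(j)=\max\{\theta_j(2),0\}$. We complete $\theta$ in two ways.

- In the *easy* instance, $\theta_j(3)=B$ for all $j$.
- In a *hard* instance, $\theta_i(3)=\delta_i>0$ on an independent set $I$, where $\sum_{i\in I}\delta_i\le B$, and $\theta_j(3)=B$ elsewhere.

**Lemma 2.** For every consistent algorithm there is $x\in[0,\infty]^{\mathcal V}$ such that $p_1\cdot x\le\bar R_{\rm easy}$, and every hard instance satisfies
$$\bar R_{\rm hard}\ge\sum_{i\in I}\Big(\frac1{\delta_i}-\delta_i\,x(\mathcal N_i)\Big)_+ .$$

*Proof.* The law of the first epoch does not depend on the values $\theta_j(3)$. Choose a sequence of $T$ along which $x_1^T(\cdot,1)$ converges, and call the limit $x$. For each instance, pass to a further subsequence and apply Theorem 1.

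The easy instance gives $p_1\cdot x\le\bar R_{\rm easy}$. A hard instance gives second-epoch purchases $x'$ with $p_2\cdot x'\le\bar R_{\rm hard}$ and
$$x'(\mathcal N_i)\ge(\delta_i^{-2}-x(\mathcal N_i))_+,\qquad i\in I.$$

Every user $j$ satisfies $p_2(j)\ge\sum_{i\in I\cap\mathcal N_j}\delta_i$. For $j\in I$ this follows from independence, and otherwise from $\sum_i\delta_i\le B$. Hence $p_2\cdot x'\ge\sum_{i\in I}\delta_i\,x'(\mathcal N_i)$. ∎

**Theorem 2.** Suppose $\mathcal G$ contains an induced star with $n+1$ leaves, where $n\ge1$. If $(r,b)$ is achievable and $r>0$, then
$$b\ge\min\Big\{\frac n4,\ \frac{n^2}{64r^2}\Big\}.$$

*Proof.* Let $h$ be the center, $w$ one leaf, and $I$ the other $n$ leaves. Put $t:=n/(4r)$ and take $B\ge\max\{1,n/t\}$. Set
$$\theta_h(2)=1,\qquad\theta_w(2)=-B,\qquad\theta_j(2)=B\ \text{ otherwise},\qquad\delta_i=1/t.$$

In the first epoch, $w$ can buy article 1 for free. This meets the requirements of $h$ and $w$ for that article in both epochs. Let every user other than $h$ also buy $B^{-2}$ units of her first-epoch sub-optimal article. This plan is feasible for the easy instance. It becomes feasible for the hard instance if $h$ also buys $t^2$ units of article 1 in the first epoch. Therefore
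$$c_{\rm easy}\le\frac NB,\qquad s_{\rm easy}=1+\frac1B,\qquad c_{\rm hard}\le t^2+\frac NB,\qquad s_{\rm hard}=\max\{1,t\}+\frac1B .$$

The vector in Lemma 2 thus satisfies $p_1\cdot x\le b+(rN+b)/B$. For $i\in I$ we have $w\notin\mathcal N_i$, so all first-epoch prices in $\mathcal N_i$ are at least $1$. Hence $x(\mathcal N_i)\le p_1\cdot x$. Applying Lemma 2 and letting $B\to\infty$ gives
$$n\Big(t-\frac bt\Big)\le rt^2+b\max\{1,t\}=\frac{nt}4+b\max\{1,t\}.$$

Suppose that $b<\min\{n/4,t^2/4\}$. Then the left side exceeds $3nt/4$. Also $b\max\{1,t\}\le nt/4$: use $b<n/4$ when $t\ge1$, and $b<t^2/4$ when $t<1$. So the right side is at most $nt/2$, a contradiction. Since $t^2/4=n^2/(64r^2)$, the result follows. ∎

This proof uses one user, $w$, who disagrees with the others. Without disagreement, the following bound remains.

**Theorem 3.** Every graph satisfies $\rho(\mathcal G)\ge\frac14P^{2/3}$.

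*Proof.* Suppose a consistent algorithm has $\bar R\le rc$ on all unanimous instances. Theorem 1 gives $r\ge1$. Fix $p>0$ and an independent set $I$, and set
$$\theta_j(2)=p(j),\qquad\delta_i=\frac{p(i)}{4\sqrt r},\qquad B=\sum_jp(j).$$
Both instances are unanimous.

Let $z$ attain $v(p)$. Buying $z$ in the first epoch is feasible for the easy instance, and buying $16rz$ is feasible for the hard one. Thus the vector in Lemma 2 satisfies $p\cdot x\le r\,v(p)$, while $\bar R_{\rm hard}\le16r^2v(p)$.

For $g\ge0$ we have $(1/\delta-\delta g)_+\ge1/\delta-\sqrt g$. Indeed, $\delta g\le\sqrt g$ when $g\le\delta^{-2}$, and otherwise the right side is negative. Lemma 2 and Lemma 1(iii) now give
$$16r^2v(p)\ge\sum_{i\in I}\Big(\frac{4\sqrt r}{p(i)}-\sqrt{x(\mathcal N_i)}\Big)\ge4\sqrt r\sum_{i\in I}\frac1{p(i)}-2P\sqrt r\,v(p).$$
Divide by $v(p)$ and take the supremum over $p$ and $I$. This yields $16r^2\ge2P\sqrt r$, which is the claim. ∎

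The next result explains why our upper bounds concern orthonormal contexts. Suppose that contexts $\lambda e_a$ with $0<\lambda\le1$ are allowed. As in the program of Singh et al. (2020), one unit of $\lambda e_a$ then contributes $\lambda^2$ to the information on coordinate $a$. A gap $\Delta$ for this context requires information $\lambda^2/\Delta^2$. The sum defining $s$ runs over distinct contexts.

**Proposition 1.** With such contexts, if $\mathcal G$ contains an induced star with $n$ leaves, then every achievable pair with $r>0$ has $b\ge n/2$.

*Proof.* The proof of Theorem 1 applies with $\theta_i(a)$ raised by $(\Delta+\epsilon)/\lambda$.

Put $B:=N$ and $y:=2(r+b)$. Take $\delta\le1$ so small that $\lambda:=\delta\sqrt{2y}<1$. Use the schedule $\{e_1,e_2\},\{\lambda e_1,e_3\}$. Let $\theta_j(2)$ be $1$ at the center and $B$ elsewhere, and let $\delta_i=\delta$ on the leaves.

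The easy instance has $c\le2$ and $s\le2$. So, as in Lemma 2, each leaf has information at most $y$ after the first epoch.

In the hard instance each leaf requires information $2y$. The center could have supplied this in the first epoch, so $c\le2+2y$. Also $s\le1+1/\delta$. The algorithm, however, needs at least $y/\lambda^2=1/(2\delta^2)$ further units in each leaf's neighborhood. By the last step of the proof of Lemma 2, these cost at least $n/(2\delta)$. Hence
$$\frac n{2\delta}\le r(2+2y)+b\Big(1+\frac1\delta\Big).$$
Multiply by $\delta$ and let $\delta\to0$. ∎

## 4 Planning Based Algorithm

We first separate estimation from the choice of where to explore. A *planner* is a measurable rule that computes $x_k$ from $\mathcal U_1,\dots,\mathcal U_k$ and the mean rewards of the articles in these sets. Algorithm 1 runs a planner on estimated means. Its short warm-up and plug-in allocation follow Lattimore and Szepesvári (2017) and Singh et al. (2020).

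---
**Algorithm 1** (Planning Based Algorithm)

**Input:** Graph $\mathcal G$, a planner, epoch length $T$. Let $L:=\log T$. In each epoch $k$:

1. *Warm-up Phase*: Show each article that has not appeared before to every user, $\lceil\sqrt L\rceil$ times. Let $\hat\theta_i(a)$ be the average of user $i$'s own rewards from these rounds.
2. *Planned Phase*: Obtain $x_k$ by running the planner on $\hat\theta$. During the next $d\lceil L^2\rceil$ rounds, show each $a$ to each $j$ a total of $\lceil\min\{2Lx_k(j,a),L^2\}\rceil$ times. Fill a user's spare rounds with her best article under $\hat\theta$.
3. *Verification Phase*: For the rest of the epoch, show user $i$ an article $a\in\mathcal U_k$ maximizing $\hat\mu_{i,a}(n)+\sqrt{2L/n}$. Here $n$ counts all observations of $\theta_i(a)$ so far, and $\hat\mu_{i,a}(n)$ is their average.
---

**Theorem 4.** Algorithm 1 is consistent with every planner. Moreover:

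(a) Fix a schedule. Suppose the planner is feasible and costs at most $rc+bs$ on every instance with that schedule. Then $\bar R\le rc+bs$ on those instances. The same holds with "unanimous instance" throughout.

(b) If the planner always outputs a fixed optimal plan for one given instance, then $\bar R=c$ on that instance.

The proof is in Appendix B. It remains to design planners, which we do separately for each article.

The *greedy planner* first lets every user with price zero buy an infinite amount. It then visits the other users in increasing order of price. Each buys for herself whatever is missing from her requirement $p_k(i)^{-2}$.

**Theorem 5.** The greedy planner costs at most $4\alpha s$, and at most $4\alpha c$ on unanimous instances. If $\mathcal G$ is a disjoint union of cliques, it costs exactly $c$ on every instance.

*Proof.* We count purchases in layers, in the spirit of Lykouris et al. (2020). Fix an article and $t>0$. Let $y(j)$ be the amount that $j$ has bought at prices at least $t$, and regard purchases as continuous.

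While $i$ buys at such a price, $y(\mathcal N_i)\le t^{-2}$. So $Q:=\sum_iy(i)\,y(\mathcal N_i)$ grows by at most $2t^{-2}$ per unit bought. If $Y_t$ is the final value of $\sum_jy(j)$, then $Q\le2Y_t/t^2$. The theorem of Motzkin and Straus (1965) states that $Q\ge(\sum_jy(j))^2/\alpha$ for every $y\ge0$. Hence $Y_t\le2\alpha/t^2$.

If $\pi$ is the smallest positive price, the total cost is
$$\pi Y_\pi+\int_\pi^\infty Y_t\,dt\le\frac{4\alpha}\pi.\tag{1}$$
Summing over articles gives $4\alpha s$.

In a unanimous instance, each $p_k$ is either positive everywhere or zero everywhere. From the first zero vector onward, neither the planner nor an optimal plan pays anything, so we discard those epochs. If any remain, let $\underline p(j):=\min_kp_k(j)$, and let $c_a$ be the article's contribution to $c$. The total purchases of an optimal plan are feasible for $v(\underline p)$, and are made at prices at least $\underline p$. By Lemma 1(i),
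$$c_a\ge v(\underline p)\ge1/\min_j\underline p(j).\tag{2}$$
Together with (1), applied to the remaining epochs, this gives $4\alpha c$.

Finally, all members of a clique have the same information. Its cheapest member has the largest requirement, so only she buys. Let $\pi_k$ be her price, and consider the epochs before any zero price occurs. A level $\ell$ of information must be reached by the first epoch $k$ with $\pi_k^{-2}\ge\ell$. At that time $\pi_k$ is the lowest price so far. Every feasible plan therefore pays at least $\pi_k$ per unit at level $\ell$, and the greedy planner pays exactly this. ∎

## 5 Order-Optimal Algorithm

The greedy planner buys information only when it is required, and on a star this can lose a factor of order $N$. We now add a *reserve*, which is bought before it is needed.

A user with information $g$ lacks information only when her price is below $g^{-1/2}$. An extra unit can therefore save her at most $g^{-1/2}$, which is the derivative of $2\sqrt g$. The planner buys reserve as long as these possible savings exceed $\tau$ times the price.

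---
**Algorithm 2** (Reserve Planner, for one article)

**Input:** Graph $\mathcal G$, parameter $\tau>0$. Set $g_0:=0$. In each epoch $k$:

1. Every user with price zero buys an infinite amount. If all users now have infinite information, buy nothing more in this or any later epoch.
2. *Reserve*: Buy a vector $\xi_k\ge0$, supported on users with positive price, that maximizes
$$2\sum_{i\in\mathcal V}\sqrt{g_{k-1}(i)+\xi_k(\mathcal N_i)}\;-\;\tau\,p_k\cdot\xi_k .$$
Set $g_k(i):=g_{k-1}(i)+\xi_k(\mathcal N_i)$.
3. *Top-up*: Meet the remaining requirements as the greedy planner does.
---

The objective in step 2 is concave and continuous, and tends to $-\infty$ as $\|\xi_k\|\to\infty$. So a maximizer exists, and we take the one of least norm. Step 3 makes the plan feasible.

**Theorem 6.** Algorithm 1 with the reserve planner satisfies
$$\bar R\le\tau c+\frac{4N^2}{\tau^2}\,s$$
on every instance. On every unanimous instance it satisfies
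$$\bar R\le\Big(\tau+\frac{16S^2}{\tau^2}\Big)c .$$

*Proof.* By Theorem 4 it suffices to bound the planner's cost. Fix an article $a$, and let $(z_k)$ be an optimal plan for it, with cost $c_a$.

The objective in step 2 cannot be increased by raising a coordinate of $\xi_k$. Hence
$$\sum_{i\in\mathcal N_j}g_k(i)^{-1/2}\le\tau\,p_k(j)\qquad\text{whenever }p_k(j)>0.\tag{3}$$
In particular, every $g_k(i)$ appearing in (3) is positive.

*Cost of the top-ups.* Let $y_k(i)$ be the amount that $i$ buys in step 3. Let $K_i$ be the initial run of epochs in which all members of $\mathcal N_i$ have positive prices. After these epochs $i$ has infinite information, so $y_k(i)=0$.

If $y_k(i)>0$, the information of $i$ just after her purchase equals $p_k(i)^{-2}$. It includes her reserve information and all her own top-ups. Therefore
$$p_k(i)\le g_k(i)^{-1/2},\qquad\sum_{l\le k}y_l(i)\le p_k(i)^{-2}\le\sum_{l\le k}z_l(\mathcal N_i).$$
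The inequality between the two partial sums persists through epochs with $y_k(i)=0$, so it holds throughout $K_i$. The weights $g_k(i)^{-1/2}$ are positive and non-increasing in $k$. Summation by parts gives
$$\sum_{k\in K_i}p_k(i)\,y_k(i)\le\sum_{k\in K_i}\frac{y_k(i)}{\sqrt{g_k(i)}}\le\sum_{k\in K_i}\frac{z_k(\mathcal N_i)}{\sqrt{g_k(i)}} .$$

Now sum over $i$. A term $z_k(j)$ appears on the right only if $p_k(j)>0$, and by (3) its total coefficient is at most $\tau p_k(j)$. So the top-ups cost at most $\tau c_a$.

*Cost of the reserve.* Put $\xi:=\sum_k\xi_k$ and $X:=\sum_kp_k\cdot\xi_k$. Comparing the maximizer in step 2 with the zero vector gives
$$\tau\,p_k\cdot\xi_k\le2\sum_i\big(\sqrt{g_k(i)}-\sqrt{g_{k-1}(i)}\big).$$
These bounds telescope to
$$\tau X\le2\sum_i\sqrt{\xi(\mathcal N_i)}.\tag{4}$$

Every unit of reserve costs at least $\Delta_{\min}(a)$, so $\xi(\mathcal N_i)\le X/\Delta_{\min}(a)$. Substituting into (4) gives
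$$X\le\frac{4N^2}{\tau^2\Delta_{\min}(a)}.$$

On a unanimous instance, take $\underline p$ as in (2), so that $\underline p\cdot\xi\le X$. Then (4), Lemma 1(iii) and (2) give $\tau X\le4S\sqrt{c_aX}$. That is, $X\le16S^2c_a/\tau^2$.

Summing over articles proves both claims. ∎

Combining the upper and lower bounds gives the main results. They are proved in Appendix C.

**Corollary 1** (All instances).

(a) If $\mathcal G$ is a disjoint union of cliques, then $(1,0)$ is achievable. Otherwise $(r,0)$ is not achievable for any finite $r$.

(b) Let $N\ge3$ and $r>0$. Let $b^\star$ be the infimum of all $b$ for which $(r,b)$ is achievable on every graph with $N$ users. Then
$$\min\Big\{\frac{N-2}4,\ \frac{(N-2)^2}{64r^2}\Big\}\le b^\star\le4\min\Big\{N,\ \frac{N^2}{r^2}\Big\}.$$

An additive term that is sublinear in $N$ thus requires $r\gg\sqrt N$. The best guarantee of the form $\bar R\le r(c+s)$ has $r=\Theta(N^{2/3})$.

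**Corollary 2** (Unanimous instances). Every $\kappa$-colorable graph satisfies
$$\frac14\Big(\frac S\kappa\Big)^{2/3}\le\rho(\mathcal G)\le5\,S^{2/3}.$$
With no restriction on the chromatic number, the worst case of $\rho(\mathcal G)$ is bounded as follows.

| Class of graphs | Lower bound | Upper bound |
|---|---|---|
| $N$ users | $\frac14(N-1)^{2/3}$ | $5N^{2/3}$ |
| Maximum degree $D\ge3$ | $\frac1{19}(D-1)^{4/3}$ | $5(D+1)^{4/3}$ |
| Independence number $\alpha\ge3$ | $\frac12(\alpha-1)$ | $4\alpha$ |

The first lower bound holds on a graph with domination number one.

## 6 Discussion

The failure of asymptotic optimality needs both an arrival and a withdrawal when the schedule is known. If articles only arrive, the gaps of an article never decrease, so it is optimal to solve its one-epoch program on arrival. If articles only leave, on a known schedule, all gaps can be estimated in the first warm-up and $OPT$ can be solved at once. In both cases Theorem 4 gives $\bar R=c$ on every graph.

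A coarse bound in terms of the domination number $|\chi(\mathcal G)|$ does survive. Let each member of a minimum dominating set keep her total purchases of each article at the largest requirement seen so far. This costs at most $d\,|\chi(\mathcal G)|\,\Delta_{\max}/\Delta_{\min}^2$, where $\Delta_{\max}$ and $\Delta_{\min}$ are the largest and smallest positive gaps.

We have not determined $\rho(\mathcal G)$ for each individual graph of large chromatic number. Neither $S^{2/3}$ nor $P^{2/3}$ is the answer there. A clique has $S=N$ and $\rho=1$. The last example of Appendix C has $\rho\ge(\alpha-1)/2$, although $P\le\alpha$ always.

# Appendix

## A Proof of Lemma 1

(i) Let $\pi:=\min_ip(i)$. A cheapest user requires $\pi^{-2}$ units, and each unit costs at least $\pi$. So $v(p)\ge1/\pi$. This gives $S\le N$, and also $P\le\alpha$.

Let $z$ attain $v(p)$, and put $A:=\sum_i1/p(i)$. Feasibility, subadditivity of the square root and the Cauchy–Schwarz inequality give
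$$A\le\sum_i\sqrt{z(\mathcal N_i)}\le(D+1)\sum_j\sqrt{z(j)}\le(D+1)\sqrt{v(p)\,A}.$$
Hence $A\le(D+1)^2v(p)$.

(ii) Some color class carries at least a $1/\kappa$ fraction of $\sum_i1/p(i)$.

(iii) Assume $x\ne0$. Let $z$ attain $v(p)$, put $t:=v(p)/(p\cdot x)$, and define
$$p'(i):=\big(z(\mathcal N_i)+t\,x(\mathcal N_i)\big)^{-1/2}\le p(i).$$
The vector $z+tx$ is feasible for $v(p')$, so $v(p')\le p\cdot(z+tx)=2v(p)$. Therefore
$$\sqrt t\sum_i\sqrt{x(\mathcal N_i)}\le\sum_i\frac1{p'(i)}\le S\,v(p')\le2S\,v(p).$$
Divide by $\sqrt t$. For a sum over an independent set, use $P$ in the middle inequality. ∎

## B Proof of Theorem 4

Fix an instance and $\epsilon\in(0,1/4)$, and take $T$ large. Implicit constants may depend on the instance and on $\epsilon$.

Let $F$ be the event that every gap $\hat\Delta$ computed from $\hat\theta$ satisfies
$$(1+\epsilon)^{-1}\Delta\le\hat\Delta\le(1+\epsilon)\Delta,$$
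where $\Delta$ is the corresponding true gap. Best articles are unique, so $F$ holds whenever all estimates are within a fixed distance of the true means. Gaussian tails give $\mathbb P(F^c)\le e^{-\Omega(\sqrt L)}$. On $F$, the vectors $\hat\theta$ and $\theta$ have the same best articles, so unanimity is preserved.

*Warm-up phases.* These contribute regret $O(\sqrt L)$.

*Planned phases.* These contribute $O(L^2)$ on every sample path, so the contribution of $F^c$ is $o(1)$.

Consider case (a) on $F$. Multiplying a true optimal plan by $(1+\epsilon)^2$ makes it feasible for $\hat\theta$. The estimated instance therefore has $\hat c\le(1+\epsilon)^3c$ and $\hat s\le(1+\epsilon)s$. So the true cost of the planner's output is at most $(1+\epsilon)^4C$, where $C:=rc+bs$. In case (b) the same bound holds with $C:=c$.

Spare rounds incur no regret on $F$. The planned phases thus contribute at most $2L(1+\epsilon)^4C+O(1)$.

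*Verification phases.* We adapt the standard UCB analysis (Lattimore and Szepesvári, 2020, Chapter 8). Regard the successive observations of each $\theta_i(a)$ as an i.i.d. sequence drawn in advance.

Fix $k,i,a$ with $\Delta:=\Delta_k(i,a)>0$. Let $a^\star$ be the best article for $i$ in epoch $k$, and put
$$\eta:=\epsilon\Delta,\qquad n_0:=\frac{2L}{(1+\epsilon)^2\Delta^2},\qquad n_1:=\frac{2L}{(1-2\epsilon)^2\Delta^2}.$$
On $F$, feasibility of the plan ensures at least $\min\{n_0,L^2\}=n_0$ observations of $\theta_i(a)$ before this phase begins.

Let $E$ be the event that $\hat\mu_{i,a^\star}(n)+\sqrt{2L/n}<\theta_i(a^\star)-\eta$ for some $n\ge1$. Then
$$\mathbb P(E)\le\sum_{n\ge1}e^{-L-n\eta^2/2}\le\frac2{T\eta^2}.$$

Outside $E$, if $a$ is shown to $i$ when it has $n$ observations, then
$$\hat\mu_{i,a}(n)+\sqrt{2L/n}\ge\theta_i(a)+\Delta-\eta.$$
So either $n\le n_1$ or $\hat\mu_{i,a}(n)\ge\theta_i(a)+\eta$. The expected number of $n$ of the second kind is at most $\sum_ne^{-n\eta^2/2}\le2/\eta^2$.

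Each showing increases $n$. The expected number of times $a$ is shown to $i$ in this phase is therefore at most
$$\frac4{\eta^2}+(n_1-n_0+1)+n_1\mathbb P(F^c).\tag{5}$$

For an arbitrary planner, the same argument gives the bound $4/\eta^2+n_1$ in place of (5). Hence $R(T)=O(L^2)$, and the algorithm is consistent.

In cases (a) and (b), adding the three phases gives
$$\bar R\le(1+\epsilon)^4C+\Big(\frac1{(1-2\epsilon)^2}-\frac1{(1+\epsilon)^2}\Big)\sum_{k,i,a:\ \Delta_k(i,a)>0}\frac1{\Delta_k(i,a)} .$$
The algorithm does not depend on $\epsilon$, so we may let $\epsilon\to0$. Equality in (b) follows from Theorem 1. ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 1

(a) The first claim follows from Theorems 4 and 5. A graph that is not a disjoint union of cliques contains an induced path on three vertices. This is an induced star with two leaves, so Theorem 2 with $n=1$ forces $b>0$.

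(b) For the lower bound, apply Theorem 2 to the star on $N$ vertices, with $n=N-2$. For the upper bound, Theorems 4 and 5 make $(0,4N)$ achievable. Theorem 6 with $\tau=r$ makes $(r,4N^2/r^2)$ achievable. ∎

### C.2 Proof of Corollary 2

The lower bound for $\kappa$-colorable graphs follows from Theorem 3 and Lemma 1(ii). Theorem 6 with $\tau=3S^{2/3}$ gives
$$\rho(\mathcal G)\le\big(3+\tfrac{16}9\big)S^{2/3}\le5S^{2/3}$$
on every graph. The upper bounds in the table now follow from Lemma 1(i) and Theorems 4 and 5. It remains to give three examples.

*Number of users.* On the star with $p\equiv1$ we have $v(p)=1$, and the leaves are independent. So $P\ge N-1$, and Theorem 3 applies.

*Maximum degree.* Let $q:=D-1$, and take the complete $q$-ary tree of height $H$. It has $n_l=q^{H-l}$ nodes at height $l$, with the leaves at height $0$. Put
$$\sigma_l:=q^2\,2^{-2^l-l},$$
and give each node at height $l$ the price $\pi_l:=n_l/\sigma_l$.

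Let each node at height $l\ge1$ buy $\pi_{l-1}^{-2}$ units, which meets the requirements of its children. The total cost at height $l$ is
$$\frac{n_l\pi_l}{\pi_{l-1}^2}=\frac{\sigma_{l-1}^2}{q^2\sigma_l}=2^{2-l}.$$
These costs sum to less than $4$. The root meets its own requirement at an additional cost $1/\pi_H=\sigma_H$, which is at most $1$ for large $H$. Thus $v(p)\le5$.

The leaves are independent, and their reciprocal prices sum to $\sigma_0=q^2/2$. So $P\ge q^2/10$, and Theorem 3 gives $\rho(\mathcal G)\ge\frac14(q^2/10)^{2/3}\ge q^{4/3}/19$.

*Independence number.* Let $n:=\alpha-1\ge2$. Take a clique $h_1,\dots,h_n$ and independent sets $I_1,\dots,I_n$ of size $n$. Join every two users who lie in different sets $I_u$, and join $h_u$ to all of $I_u$. The independence number is $n+1$.

Suppose a consistent algorithm has $\bar R\le rc$ on unanimous instances. In Lemma 2 take $B\ge n$, with $\theta_j(2)=1$ on the clique and $\theta_j(2)=B$ elsewhere. Consider the hard instances with $I=I_u$ and $\delta_i=1$.

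In the first epoch, let $h_u$ buy one unit and let each user outside the clique buy $B^{-2}$ units. This plan is feasible for the easy instance and for the $u$-th hard instance. Each of these unanimous instances therefore has $\bar R\le y:=r(1+N/B)$.

The vector $x$ in Lemma 2 satisfies $p_1\cdot x\le y$. So $x(h_u)\le y/n$ for some $u$, and the coordinates of $x$ outside the clique sum to at most $y/B$. For this $u$, Lemma 2 gives
$$y\ge n\Big(1-\frac yn-\frac yB\Big).$$
Letting $B\to\infty$ yields $r\ge n/2$. ∎
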